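\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newenvironment{example}{\medskip\noindent{\em Example:}}{\medskip}

\def\ra{\rightarrow}
\def\fa{\forall}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{Counting the proofs of a scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dowek and Jiang describe the normal proofs of a positive formula of minimal predicate logic by a grammar of {\em schemes}, each standing for finitely many proofs. We ask how many. For every fixed positive formula, this number can be computed in time $2^{o(n)}$ for schemes of size at most $n$, by means of a weighted tree grammar. We determine how many non-terminals such a grammar needs in the worst case, in terms of the nesting depth $d$ of inner quantifiers and a width $k\ge1$. The answer is $\Theta(n^k)$ for $d=0$, $2^{\Theta(n^{k/(k+1)})}$ for $d=1$, and $2^{\Theta(n/(\log^{(d-1)}n)^{1/k})}$ for $d\ge2$. For $d=1$ this is also the optimal worst-case running time, assuming the randomized exponential time hypothesis. For a fixed formula with a single quantifier, counting the proofs of a scheme is \#P-complete under Turing reductions and NP-hard to approximate within a factor $2^{n^{1-\varepsilon}}$. These proofs can be listed with polynomial delay, but cannot be sampled almost uniformly in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. The same results hold for positive types of System F.
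\end{abstract}

\section{Introduction}

A grammar can usually do more than list the elements of a set. Once weights are attached to its rules, it can count them and draw one at random. For sets of normal proofs there is an obstacle: the finite grammars obtained from proof search generate {\em schemes}, in which all the copies of a hypothesis bear the same name. To count proofs with such a grammar, one must know the {\em multiplicity} of each scheme, that is, the number of proofs it stands for.

In minimal propositional logic, the multiplicity can be read off the descriptions of Takahashi, Akama and Hirokawa \cite{TAH} and of Broda and Damas \cite{BD}. Each variable occurrence of a scheme may refer to any abstraction of the same name above it. These choices are independent, so the multiplicity is a product.

Dowek and Jiang \cite{DJ} extended schemes to the positive formulae of minimal predicate logic, using their sequent calculus with brackets \cite{bracket}. There the choices interact, because two copies of a hypothesis may speak of different eigenvariables. Their last two examples show the effect: schemes of the same shape have multiplicity $r$ for one type and $r^2$ for its prenex form. In general their algorithm yields the multiplicity only by producing all the proofs, and a scheme of size $n$ may have $n^{\Omega(n)}$ of them.

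Earlier work on the positive fragment concerns provability, which Mints \cite{Mints} showed to be decidable and for which Schubert, Urzyczyn and Walukiewicz-Chrz\c{a}szcz \cite{SUW} gave lower bounds. The counting algorithms of Ben-Yelles \cite{BY} and of Esp\'{\i}rito Santo, Matthes and Pinto \cite{EMP} concern the total number of inhabitants of a simple type. In all these problems the input is the formula. Here the formula is fixed and the input is a scheme. To our knowledge this problem has not been studied.

In this paper, we determine what it costs to compute multiplicities. First, we keep the brackets of Dowek and Jiang but no longer merge identical items. This gives, for each $n$, a weighted tree grammar that is exact on schemes of size at most $n$. For a formula of depth at most $d\ge1$ and width at most $k\ge1$ (Definition \ref{depth}), the size of the grammar and the time needed to evaluate it are $2^{O(g_{d,k}(n))}$, where
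$$g_{1,k}(n)=n^{k/(k+1)},\qquad g_{d,k}(n)=\frac{n}{(\log^{(d-1)}n)^{1/k}}\quad(d\ge2),$$
and $\log^{(j)}$ is the natural logarithm iterated $j$ times. Then we give, for each $d$ and $k$, a formula for which every weighted tree grammar needs $2^{\Omega(g_{d,k}(n))}$ non-terminals, even if negative weights are allowed. This lower bound is unconditional.

Finally, we turn to arbitrary algorithms. A single quantifier can make the multiplicity \#P-complete under Turing reductions and NP-hard to approximate. At depth one our time bound is optimal, up to the constant in the exponent, under the randomized exponential time hypothesis. At greater depths we obtain a conditional lower bound on time that does not match the upper bound.

Several of our tools are borrowed. Proof search is viewed as a machine working on a tree of eigenvariables in \cite{SUW}. The lower bound on grammars combines the rank method for tree series \cite{BL} with Lov\'asz's argument on homomorphism numbers \cite{Lovasz}. Iterated logarithms are known to govern the number of trees of bounded height \cite{PPPS}; we prove the estimates we need. Counting modulo small primes is used by Valiant \cite{Valiant}, and amplifying weights to rule out sampling by Jerrum, Valiant and Vazirani \cite{JVV}.

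\section{Schemes and stores}

This section recalls positive formulae and schemes, and introduces the data structure on which the counting is done.

\subsection{Positive formulae}

{\em Positive} formulae $B$ and {\em negative} formulae $H$ are generated by
$$B::=P\mid H\ra B\mid\fa x\,B\qquad\qquad H::=P\mid B\ra H$$
where $P$ is atomic. A positive formula is thus a sequence of quantifiers and negative premises, followed by an atom. We call them its {\em variables}, its {\em hypotheses} and its {\em goal}. A hypothesis $B_1\ra\dots\ra B_m\ra P$ has {\em arguments} $B_1,\dots,B_m$ and {\em conclusion} $P$.

Throughout, $A$ is a fixed positive formula whose bound variables are distinct from each other and from its free variables. Implicit constants may depend on $A$.

\begin{definition}[Blocks]
The {\em blocks} of $A$ form a tree of subformula occurrences. Its root is $A$, and the children of a block are the arguments of its hypotheses. A block is {\em principal} if it is the root or has a variable. It is {\em secondary} if it is not principal and has a hypothesis. The remaining blocks are atoms. The {\em owner} of a block is the first principal block on the path from this block, included, to the root.
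\end{definition}

\begin{definition}[Depth and width]\label{depth}
The {\em depth} of $A$ is the largest number of principal blocks other than the root on a branch. Its {\em width} is the largest number of secondary blocks with the same owner.
\end{definition}

\begin{example}
Propositional and prenex formulae have depth $0$. Let $B=(P(y)\ra Q)\ra P(y)\ra Q$. The formula $((\fa y\,B)\ra Q)\ra Q$ of \cite{DJ} has depth $1$ and width $0$. The formula $\fa y\,((B\ra Q)\ra Q)$ has depth $0$ and width $1$.
\end{example}

\subsection{Schemes}

{\em Proof-terms} are $\beta$-normal, $\eta$-long, and taken up to renaming of bound variables. A proof-term of a positive formula abstracts its variables and hypotheses, in order, and then proves its goal. A proof-term of an atom $P$ has the form $(\alpha~t_1\dots t_m)$, where $\alpha:B_1\ra\dots\ra B_m\ra P$ is in the context and $t_i$ is a proof-term of $B_i$.

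Each hypothesis $H$, as it is written in $A$, has a {\em canonical variable} $\alpha_H$. Two hypotheses share it when they are the same formula. In a proof-term of $A$, every abstraction introduces a copy of a variable or of a hypothesis of some block.

\begin{definition}[Multiplicity]
The {\em scheme} of a proof-term is obtained by giving each copy of a variable $x$ the name $x$, and each copy of a hypothesis $H$ the name $\alpha_H$, regardless of captures. It is a tree over the finite alphabet formed by the unary symbols $\lambda x$ and $\lambda\alpha_H$ and by the symbols $\alpha_H$, whose arity is the number of arguments of $H$.

For a tree $\pi$ over this alphabet, $|\pi|$ is its number of nodes, and its {\em multiplicity} $N_A(\pi)$ is the number of proof-terms of $\vdash A$ with scheme $\pi$.
\end{definition}

This number is the cardinality of the set ${\cal H}(\pi)$ of \cite{DJ}. Indeed, with the evident renamings, the construction of ${\cal H}(\pi)$ only replaces variables by copies of themselves, and Theorem 4.1 of \cite{DJ} states that every proof-term belongs to some ${\cal H}(\pi)$. Our proofs use only the direct definition above.

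We write $\lambda_B$ for the sequence of abstractions, with canonical names, of the variables and hypotheses of a block $B$.

\subsection{Stores}

\begin{definition}[Stores]
A {\em store} $T$ is a finite unordered rooted tree whose nodes are labelled by principal blocks. The root is labelled by $A$. If another node is labelled by $B$, its parent is labelled by the nearest principal block strictly above $B$. Each node carries a {\em counter}, a natural number, for every secondary block owned by its label. The {\em size} $|T|$ is the number of nodes plus the sum of all counters.
\end{definition}

Give each node its own fresh copy of the variables of its label. Let $\theta_u$ be the substitution that replaces the variables of the labels of $u$ and of its ancestors by these copies. Let $H$ be a hypothesis of a block $C$ owned by the label of $u$. Put $c(u,H)=1$ if $C$ is this label, and otherwise let $c(u,H)$ be the counter of $C$ at $u$. The context $\Delta_T$ contains $c(u,H)$ proof variables of type $\theta_uH$ for each such pair $(u,H)$.

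A subtree of a store plays the role of a bracket in \cite{bracket}. The difference is that identical subtrees and identical hypotheses are not merged.

\begin{definition}[States and choices]
A {\em state} is a triple $s=(T,v,C)$, where $v$ is a node of $T$ and $C$ is a block owned by the label of $v$. It denotes the sequent $\Delta_T\vdash\theta_vP$, where $P$ is the goal of $C$. We write $N(s,\pi)$ for the number of proof-terms of this sequent with scheme $\pi$.

A {\em choice} at $s$ is a pair $(u,H)$ with $c(u,H)>0$ such that the conclusion of $\theta_uH$ is $\theta_vP$. To each argument $B_i$ of $H$ it associates a state $s_i$ as follows.
\begin{itemize}
\item If $B_i$ is principal, $s_i=(T',u',B_i)$, where $T'$ is $T$ with a new child $u'$ of $u$, labelled by $B_i$ and with zero counters.
\item If $B_i$ is secondary, $s_i=(T',u,B_i)$, where $T'$ is $T$ with the counter of $B_i$ at $u$ increased by one.
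\item If $B_i$ is an atom, $s_i=(T,u,B_i)$.
\end{itemize}
The {\em initial state} $s_0$ has a single node, zero counters, and $C=A$.
\end{definition}

\begin{proposition}\label{rec}
The number $N(s,\pi)$ depends only on $\pi$ and on the isomorphism class of $s$. We have $N_A(\lambda_A\pi)=N(s_0,\pi)$ and, for a canonical variable $\alpha$ whose type has arguments $B_1,\dots,B_m$,
$$N\bigl(s,(\alpha~\lambda_{B_1}\pi_1\dots\lambda_{B_m}\pi_m)\bigr)=\sum_{(u,H)}c(u,H)\prod_{i=1}^mN(s_i,\pi_i),$$
where $(u,H)$ ranges over the choices at $s$ with $\alpha_H=\alpha$. On trees of other forms, $N_A$ and $N(s,\cdot)$ vanish.
\end{proposition}

\begin{proof}
Isomorphic states denote the same sequent up to a renaming of copies, and such a renaming preserves schemes. A proof-term of the sequent of $s$ is given by a choice $(u,H)$, one of the $c(u,H)$ corresponding variables, and independent proof-terms of the formulae $\theta_uB_i$. Abstracting the variables and hypotheses of $\theta_uB_i$ leads exactly to the sequent of $s_i$. In the same way, abstracting those of $A$ leads to the sequent of $s_0$.
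\end{proof}

\section{A grammar to count proof-terms}

In this section we turn Proposition \ref{rec} into a grammar and bound its size.

\begin{definition}[Weighted tree grammars]
A {\em weighted tree grammar} has finitely many non-terminals, one of which is initial, and rules $S\longrightarrow f(S_1,\dots,S_m)$, where $f$ is a symbol of arity $m$. Each rule has a rational weight. The weight of a derivation is the product of the weights of its rules, and the weight of a tree is the sum of the weights of its derivations.

We write $G_A(n)$ for the least number of non-terminals of such a grammar in which every tree $\pi$ with $|\pi|\le n$ has weight $N_A(\pi)$.
\end{definition}

Apart from the weights, the scheme grammar of \cite{DJ} has this form.

\begin{definition}[Counting grammar]
The non-terminals of the {\em counting grammar} of order $n$ are the pairs $(s,\ell)$, where $s=(T,v,C)$ is a state with $|T|\le n$, taken up to isomorphism, and $\ell$ is a suffix of $\lambda_C$. The initial one is $(s_0,\lambda_A)$. If $\ell$ is not empty, a rule of weight $1$ writes its first abstraction and removes it from $\ell$. If $\ell$ is empty, each choice $(u,H)$ at $s$ gives a rule
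$$(s,\ell)\longrightarrow\bigl(\alpha_H~(s_1,\lambda_{B_1})\dots(s_m,\lambda_{B_m})\bigr)$$
of weight $c(u,H)$, provided the stores of the $s_i$ have size at most $n$. The weights of identical rules are added.
\end{definition}

\begin{proposition}[Correctness]\label{correct}
In this grammar, every tree $\pi$ with $|\pi|\le n$ has weight $N_A(\pi)$.
\end{proposition}

\begin{proof}
A choice increases the size of the store by at most one. By Proposition \ref{rec} and induction on $\pi'$, the state $s=(T,v,C)$ with the empty suffix therefore derives $\pi'$ with weight $N(s,\pi')$ whenever $|T|+|\pi'|\le n+1$. The initial store has size $1$.
\end{proof}

\begin{proposition}[Number of stores]\label{upper}
Let $A$ have depth at most $d$ and width at most $k$, with $k\ge1$. Up to isomorphism, the number of stores of size at most $n$ is $O(n^k)$ if $d=0$, and $2^{O(g_{d,k}(n))}$ if $d\ge1$.
\end{proposition}

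\begin{proof}
Let $a$ be the number of principal blocks. For $t>0$, let $Z_h(t)$ be the sum of $e^{-t|T|}$ over the isomorphism classes of trees of height at most $h$ in which each node has one of $a$ labels and $k$ counters. After padding with zero counters, stores are such trees with $h=d$. The number we want is thus at most $e^{tn}Z_d(t)$.

For some constant $c$ and all $t>0$,
$$Z_0(t)=ae^{-t}(1-e^{-t})^{-k}\le ct^{-k}.$$
A tree is a root together with a multiset of trees. With $T$ ranging over the trees of height at most $h$, this gives
$$Z_{h+1}(t)=Z_0(t)\prod_T\frac1{1-e^{-t|T|}}=Z_0(t)\exp\sum_{j\ge1}\frac{Z_h(jt)}j.$$
Let $t\le1$. For $h=0$ the sum is at most $ct^{-k}\sum_jj^{-k-1}$, so $Z_1(t)\le\exp(c_1t^{-k})$ for some constant $c_1$. For $h\ge1$ we use $Z_h(jt)\le e^{-(j-1)t}Z_h(t)$, which bounds the sum by $2Z_h(t)/t$. By induction there are constants $c_h$ such that
$$Z_h(t)\le\exp^{(h)}(c_ht^{-k})\qquad(h\ge1),$$
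where $\exp^{(h)}$ is the iterated exponential. The factors $Z_0(t)$ and $2/t$ are absorbed in $c_{h+1}$, because $\exp^{(h)}(y+z)\ge e^z\exp^{(h)}(y)$ for $h\ge1$ and $y,z\ge0$.

For $d=0$ take $t=1/n$, and for $d=1$ take $t=n^{-1/(k+1)}$. For $d\ge2$ and large $n$, take $t=(c_d/\log^{(d-1)}\sqrt n)^{1/k}$. Then $Z_d(t)\le e^{\sqrt n}$ and $tn=O(g_{d,k}(n))$.
\end{proof}

\begin{theorem}\label{thupper}
Let $A$ be a fixed positive formula of depth at most $d$ and width at most $k$, with $k\ge1$. If $d=0$, then $G_A(n)=O(n^k)$ and $N_A$ is computable in polynomial time. If $d\ge1$, then $G_A(n)\le2^{O(g_{d,k}(n))}$, and $N_A$ is computable in time $2^{O(g_{d,k}(n))}$ on trees of size $n$.
\end{theorem}

\begin{proof}
A store gives a bounded number of non-terminals for each of its nodes, and it has a single node when $d=0$. The bounds on $G_A$ follow from Propositions \ref{correct} and \ref{upper}.

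Isomorphism classes of states have canonical representatives, obtained by sorting subtrees. Generate the reachable part of the grammar and compute, from the leaves of $\pi$ upwards, the weight of each subtree from each non-terminal. A non-terminal has $O(n)$ rules, of total weight $O(n)$, so all numbers have $O(n\log n)$ bits. The time is polynomial in $n$ and in the number of non-terminals.
\end{proof}

If we only need to know whether a multiplicity is zero, identical items can be merged again, as in \cite{DJ}. This makes listing easy, in contrast with the results of Section \ref{hard}.

\begin{proposition}[Listing]\label{listing}
For a fixed positive formula, the proof-terms with a given scheme can be listed without repetition and with polynomial delay.
\end{proposition}

\begin{proof}
To {\em clean} a state $(T,v,C)$, lower every non-zero counter to $1$. Then, from the leaves upwards, keep only one of any isomorphic sibling subtrees that do not contain $v$. This does not affect whether $N(s,\pi)$ is zero. In one direction, the new context is part of the old one. In the other, rename the term and proof variables of a deleted copy into those of the copy that is kept. This fixes the goal and the other hypotheses, and it maps proof-terms to proof-terms with the same scheme.

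Since heights are bounded, there are finitely many clean states. By Proposition \ref{rec}, with cleaning after each step, we can tabulate in polynomial time whether $N(s,\pi')$ is zero, for all clean states $s$ and all subtrees $\pi'$ of the scheme. Now choose the head variables in prefix order, allowing only the choices whose arguments all have a non-zero count. No branch of this search fails, and distinct branches give distinct terms. For a scheme of size $n$, its depth and its branching are $O(n)$.
\end{proof}

\section{Programming with schemes}

We now construct formulae whose schemes are programs acting on the store. Their first use is to show that the bounds of Theorem \ref{thupper} on $G_A$ are attained.

\begin{definition}[The formulae $A_{d,k}$]
Let $d\ge0$ and $k\ge1$. Let $Q_0$ be a nullary atom. For $1\le i\le d$ and $1\le j\le k$, write $Q_i$ for $Q_i(x_i)$ and $D_j$ for $D_j(x_d)$, the $D_j$ being nullary if $d=0$. For $i=d,\dots,0$, let $B_i$ be the formula $\fa x_i\,(\dots\ra Q_i)$, without the quantifier if $i=0$, whose hypotheses and their canonical variables are
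$$\begin{array}{lll}
\op{stop}_i:Q_i & \op{fork}_i:Q_i\ra Q_i\ra Q_i & \\
\op{new}_i:B_{i+1}\ra Q_i & & \mbox{if }i<d,\\
\op{down}_i:Q_i\ra Q_{i-1} & \op{up}_i:Q_{i-1}\ra Q_i & \mbox{if }i>0,\\
\op{inc}_j:(D_j\ra Q_d)\ra Q_d\quad & \op{read}_j:D_j\ra Q_d\ra Q_d\quad & \mbox{if }i=d,\ 1\le j\le k.
\end{array}$$
We let $A_{d,k}=B_0$ and write $\gamma_j$ for the canonical variable of $D_j$.
\end{definition}

This formula has $d$ quantifiers, depth $d$ and width $k$. Its stores are the trees of height at most $d$ in which the nodes of level $d$ carry $k$ counters, the root having level $0$.

\begin{definition}[Programs]
{\em Programs} are generated by
$$E::=\op{stop}\mid\op{fork}(E,E)\mid\op{new};E\mid\op{down};E\mid\op{up};E\mid\op{inc}_j;E\mid\op{read}_j;E.$$
The instructions $\op{new}$ and $\op{down}$ increase the level by one, and $\op{up}$ decreases it. We require that the level stay between $0$ and $d$, and that $\op{inc}_j$ and $\op{read}_j$ occur only at level $d$. A program at level $i$ has a tree $\pi_E$, and a value $\val(E,T,v)$ at each node $v$ of level $i$ of a store $T$:
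$$\begin{array}{lll}
\mbox{program}&\mbox{tree}&\mbox{value}\\ \hline
\op{stop}&\op{stop}_i&1\\
\op{fork}(E,E')&(\op{fork}_i~\pi_E~\pi_{E'})&\val(E,T,v)\,\val(E',T,v)\\
\op{new};E&(\op{new}_i~\lambda_{B_{i+1}}\pi_E)&\val(E,\ T\mbox{ with a new child $u$ of $v$},\ u)\\
\op{down};E&(\op{down}_{i+1}~\pi_E)&\sum_{u\text{ child of }v}\val(E,T,u)\\
\op{up};E&(\op{up}_i~\pi_E)&\val(E,\ T,\ \mbox{the parent of }v)\\
\op{inc}_j;E&(\op{inc}_j~\lambda\gamma_j\,\pi_E)&\val(E,\ T\mbox{ with counter $j$ of $v$ incremented},\ v)\\
\op{read}_j;E&(\op{read}_j~\gamma_j~\pi_E)&(\mbox{counter $j$ of }v)\cdot\val(E,T,v)
\end{array}$$
For a program at level $0$, $\val(E)$ is its value at the root of the initial store.
\end{definition}

\begin{example}
For $d=k=1$, the program
$$\op{new};\op{inc};\op{up};\ \op{new};\op{inc};\op{inc};\op{up};\ \op{down};\op{read};\op{read};\op{stop}$$
creates two nodes, chooses one, and reads its counter twice. Its value is $1^2+2^2=5$.
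\end{example}

\begin{proposition}\label{prog}
For every program $E$ at level $0$, the tree $\lambda_{B_0}\pi_E$ has size linear in that of $E$, and $N_{A_{d,k}}(\lambda_{B_0}\pi_E)=\val(E)$.
\end{proposition}

\begin{proof}
Each instruction contributes a bounded number of nodes. We show by induction on $E$ that $\val(E,T,v)$ is the number of proof-terms of $\Delta_T\vdash\theta_vQ_i$ with scheme $\pi_E$. The atom $\theta_vQ_i$ determines $v$. Hence each hypothesis of $B_i$ with conclusion $Q_i$ has exactly one applicable copy, that of $v$. The applicable copies of $\op{down}_{i+1}$ are those of the children of $v$. The number of copies of $\gamma_j$ of type $\theta_vD_j$ is the counter $j$ of $v$. In each case the arguments lead to the stores and goals in the table.
\end{proof}

We view a store of $A_{d,k}$ as a tree with $|T|$ vertices, by replacing a counter $j$ of value $c$ with $c$ leaves of colour $j$. A {\em homomorphism} is a map on vertices that preserves the root, the parent relation and the colours. Let $\hom(U,T)$ be the number of homomorphisms from $U$ to $T$. Let $b_d(m)$ be the number of stores of $A_{d,k}$ of size at most $m$, up to isomorphism.

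\begin{proposition}\label{rank}
There is an integer $c$ such that $G_{A_{d,k}}(cm)\ge b_d(m)$ for all $m\ge1$.
\end{proposition}

\begin{proof}
We define a sequence of instructions $\op{build}_T$ and a program $\op{test}_T$ by recursion on $T$. For a node of level $d$ with counters $c_1,\dots,c_k$, they are
$$\op{inc}_1^{c_1};\dots;\op{inc}_k^{c_k}\qquad\mbox{and}\qquad\op{read}_1^{c_1};\dots;\op{read}_k^{c_k};\op{stop},$$
where exponents denote repetition. For a node of smaller level with subtrees $T_1,\dots,T_r$, the sequence $\op{build}_T$ is the concatenation of the sequences $\op{new};\op{build}_{T_i};\op{up}$, and
$$\op{test}_T=\op{fork}(\op{down};\op{test}_{T_1},\ \dots\ \op{fork}(\op{down};\op{test}_{T_r},\ \op{stop})\dots).$$
Both have size $O(|T|)$. The sequence $\op{build}_T$ turns the initial store into $T$ and returns to the root. A homomorphism chooses independently, for each child of a vertex, a child of the image of this vertex. By induction on $U$, we obtain
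$$\val(\op{build}_T;\op{test}_U)=\hom(U,T).$$

The tree associated with this program has the form $K_T[\pi_{\op{test}_U}]$, where $K_T$ is a tree with one hole that does not depend on $U$. For a suitable $c$, its size is at most $cm$ whenever $|T|,|U|\le m$. Consider a grammar that is exact up to size $cm$, and group the derivations according to the non-terminal $S$ at the hole. This gives
$$\hom(U,T)=\sum_S\mathrm{inside}(U,S)\,\mathrm{outside}(S,T).$$
So the number of non-terminals is at least the rank of the matrix $\hom$ on the stores of size at most $m$.

This matrix is invertible, by the argument of \cite{Lovasz}. The image of a homomorphism from $U$ is a store of size at most $|U|$, so
$$\hom(U,T)=\sum_V\frac{\mathrm{sur}(U,V)\,\mathrm{inj}(V,T)}{\mathrm{aut}(V)}.$$
Here $V$ ranges over the same isomorphism classes, and sur, inj and aut count surjective homomorphisms, injective homomorphisms and automorphisms. A bijective homomorphism of rooted trees is an isomorphism. Thus, when the classes are ordered by size, the matrices sur and inj are triangular with non-zero diagonals.
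\end{proof}

\begin{proposition}\label{lower}
We have $b_0(n)=\Omega(n^k)$, and $b_d(n)\ge2^{\Omega(g_{d,k}(n))}$ for $d\ge1$.
\end{proposition}

\begin{proof}
A store of $A_{0,k}$ is a vector of $k$ counters, which gives the first claim. For $d\ge1$, a store of $A_{d,k}$ is a root with a multiset of stores of $A_{d-1,k}$. For $d=1$, the subsets of $\{0,\dots,m-1\}^k$ give $2^{m^k}$ stores of size at most $1+km^{k+1}$.

For $d\ge2$, let $m=\lceil c\log n\,(\log^{(d-1)}n)^{1/k}\rceil$. As $n$ grows, $g_{d-1,k}(m)/\log n$ tends to $c^{k/(k+1)}$ if $d=2$, and to $c$ if $d\ge3$. By induction we can fix $c$ so that $b_{d-1}(m)\ge n^2$ for large $n$. Choosing $r=\lfloor(n-1)/m\rfloor$ distinct subtrees gives $b_d(n)\ge\binom{n^2}r\ge n^r$, and $r\log n=\Omega(g_{d,k}(n))$.
\end{proof}

\begin{theorem}\label{thgrammar}
For all $k\ge1$ and $d\ge1$,
$$G_{A_{0,k}}(n)=\Theta(n^k)\qquad\mbox{and}\qquad G_{A_{d,k}}(n)=2^{\Theta(g_{d,k}(n))}.$$
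\end{theorem}

\begin{proof}
Combine Theorem \ref{thupper} with Propositions \ref{rank} and \ref{lower}.
\end{proof}

\section{Hardness of counting and sampling}\label{hard}

The previous lower bound concerns grammars. We now consider arbitrary algorithms. All the trees built by our reductions have positive multiplicity, so the lower bounds hold even if the input is known to be the scheme of some proof.

\subsection{Exact counting}

A program cannot compare a counter with a constant, nor decrease it. Modulo a prime it can do both, and this lets it simulate a more convenient language.

\begin{definition}[Bag programs]
A {\em bag program} acts on bags $0,\dots,M-1$, initially empty, that contain tokens. Each token carries a bit. The program is built with $\op{stop}$, $\op{fork}$ and the following instructions.
\begin{itemize}
\item $\op{put}(c,b)$ adds a token with bit $b$ to the bag $c$.
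\item $\op{move}(c,c')$ chooses a token of the bag $c$ and moves it to $c'$.
\item $\op{move}_b(c,c')$ does the same, choosing only among the tokens with bit $b$.
\end{itemize}
As before, $\op{stop}$ has value $1$, choices are summed, and $\op{fork}$ multiplies the values of its branches, each run on its own copy of the bags.
\end{definition}

\begin{proposition}\label{bags}
Let $\varphi$ be a 3-CNF with $s$ variables and clauses in total, and with $\#\varphi$ satisfying assignments. In polynomial time we can build an integer $r$ and a bag program of value $2^r\,\#\varphi$. This program starts with a $\op{put}$ and has $O(s)$ instructions and $O(s)$ bags.
\end{proposition}

\begin{proof}
Write $\varphi$ as a circuit with $O(s)$ binary NOR gates, and give each gate a variable. Let $\mathrm{One}(x,y,z)$ mean that exactly one of $x,y,z$ is $1$. Replace each gate $z=\mathrm{NOR}(x,y)$ by the constraints
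$$\mathrm{One}(z,x,u),\qquad\mathrm{One}(z,y,v),\qquad\mathrm{One}(u,v,w),$$
with fresh $u,v,w$. For each value of $x$ and $y$ they have exactly one solution, and in it $z=\mathrm{NOR}(x,y)$. Each constraint has three distinct variables. Let $r$ be the number of constraints.

Take two bags $y,y'$ for each variable $y$, and two further bags $c,c'$. The program first runs $\op{put}(y',0);\op{put}(y',1);\op{move}(y',y)$ for each $y$. The executions of this part correspond bijectively to the assignments. It then forks, with one branch
$$\op{move}(x,c);\op{move}(y,c);\op{move}(z,c);\ \op{move}_1(c,c');\op{move}_0(c,c');\op{move}_0(c,c');\op{stop}$$
for each constraint $\mathrm{One}(x,y,z)$. This branch has value $2$ if the constraint holds, and $0$ otherwise. A last branch $\op{move}_1(o,c);\op{stop}$ has value $1$ if the output gate $o$ is true, and $0$ otherwise.
\end{proof}

\begin{proposition}[Simulation]\label{sim}
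Consider a bag program with $I$ instructions and $M\ge2$ bags that starts with a $\op{put}$, and let $p$ be an odd prime. In time polynomial in $I$, $M$ and $p$, we can build a program whose value is positive and congruent modulo $p$ to that of the bag program,
\begin{enumerate}
\item for $A_{1,k}$, of size $O(Ip)$, if $(p-1)^k\ge2M$;
\item for $A_{2,1}$, of size $O(Iph)$, if $p>2h+1$, where $h=\lceil\log_2M\rceil$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $S\subseteq\mathbb Z/p\mathbb Z$ consist of one residue or of two consecutive residues. Consider the sequence that, for $i=1,\dots,p$, performs $\op{inc}_j$ and then, unless $-i\in S$, performs $\op{read}_j$. If the counter starts at $z$, this sequence leaves it unchanged modulo $p$, and multiplies the value by an integer congruent to $\prod_{y\notin S}(z-y)$.

If $z\notin S$, this product is $0$. If $z\in S$, the product over all $y\ne z$ is $(p-1)!\equiv-1$, by Wilson's theorem. We have omitted at most one of its factors, equal to $\pm1$, so our product is $\pm1$. Let $\op{filter}_j(S)$ be the sequence performed twice. It has length $O(p)$ and, modulo $p$, multiplies the value by $1$ if $z\in S$ and by $0$ otherwise. Also, any residue can be added to a counter with fewer than $p$ increments.

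(1) Give the bags distinct addresses $a(c)\in\{0,2,\dots,p-3\}\times\{0,\dots,p-1\}^{k-1}$. The assumption on $p$ makes this possible. A token with bit $b$ in the bag $c$ is represented by a child of the root whose counters are congruent to $a(c)+(b,0,\dots,0)$. We translate $\op{put}$ by $\op{new}$, the appropriate increments, and $\op{up}$. With $a=a(c)$, we translate $\op{move}(c,c')$ by
$$\op{down};\ \op{filter}_1(\{a_1,a_1+1\});\ \op{filter}_2(\{a_2\});\dots;\op{filter}_k(\{a_k\});\ \mbox{add }a(c')-a(c);\ \op{up}.$$
For $\op{move}_b$ the first filter is $\op{filter}_1(\{a_1+b\})$.

(2) A token is represented by a node of level $1$ with $h+1$ children, whose counters are congruent to $2i+c_i$ for $i=0,\dots,h$. Here $c_0$ is the bit of the token and $c_1,\dots,c_h$ are the binary digits of its bag. We translate $\op{put}$ by building this subtree. We translate $\op{move}(c,c')$ by $\op{down}$, followed for $i=1,\dots,h$ by
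$$\op{down};\ \op{filter}_1(\{2i+c_i\});\ \mbox{add }c'_i-c_i;\ \op{up},$$
and finally by $\op{up}$. For $\op{move}_b$ we also include $i=0$, with $c_0=c'_0=b$. The residues $0,\dots,2h+1$ are distinct. So exactly one child passes the filter $i$ if the token has the required digit, and none does otherwise.

In both cases $\op{stop}$ and $\op{fork}$ are translated by themselves. Choosing an eligible token contributes a factor congruent to $1$ and leads to a store representing the new bags. Every other choice contributes a multiple of $p$. The congruence follows by induction on the bag program. The value is positive because each $\op{read}$ follows an increment of the same counter, and each $\op{down}$ is performed at a node that has a child.
\end{proof}

The {\em randomized exponential time hypothesis} (rETH) says that, for some $\varepsilon>0$, no bounded-error randomized algorithm decides 3-SAT with $\nu$ variables in time $O(2^{\varepsilon\nu})$. We use three known results.
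\begin{itemize}
\item Computing $\#\varphi$ for a 3-CNF $\varphi$ is \#P-complete \cite{Valiant}.
\item {\em Sparsification} \cite{IPZ}. For each $\varepsilon>0$, a 3-CNF with $\nu$ variables can be written, in time $2^{\varepsilon\nu}\nu^{O(1)}$, as an equivalent disjunction of at most $2^{\varepsilon\nu}$ 3-CNFs on the same variables, each with $O_\varepsilon(\nu)$ clauses.
\item {\em Isolation} \cite{CIKP}. If the satisfiability of 3-CNFs with at most one satisfying assignment can be decided in randomized time $O(2^{\varepsilon\nu})$ for every $\varepsilon>0$, then rETH fails.
\end{itemize}

\begin{theorem}\label{thexact}
Let $k\ge1$.
\begin{enumerate}
\item The function $N_{A_{1,k}}$ is \#P-complete under polynomial-time Turing reductions.
\item Assuming rETH, it cannot be computed in time $2^{o(n^{k/(k+1)})}$.
\item Assuming rETH, $N_{A_{2,1}}$ cannot be computed in time $2^{o(n/(\log n)^2)}$.
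\end{enumerate}
\end{theorem}

\begin{proof}
(1) A proof-term with scheme $\pi$ is determined by the binder of each variable occurrence, and such a choice of binders can be checked in polynomial time. So the function is in \#P. Given $\varphi$ with $\nu$ variables, build the bag program of Proposition \ref{bags} and take the first $\nu+1$ primes greater than $2M$. They are polynomially bounded. For each of them, Propositions \ref{sim} and \ref{prog} give $2^r\,\#\varphi\bmod p$, hence $\#\varphi\bmod p$, with one query. Their product exceeds $2^\nu$, so the Chinese remainder theorem gives $\#\varphi$.

(2) Suppose there is such an algorithm. Fix $\varepsilon>0$ and sparsify a 3-CNF with $\nu$ variables and at most one satisfying assignment. Each disjunct $\psi$ has $\#\psi\le1$, so its satisfiability is determined by $2^r\,\#\psi$ modulo any odd prime. Its bag program has $I,M=O(\nu)$. By Bertrand's postulate, Proposition \ref{sim}(1) applies with a prime $p=O(\nu^{1/k})$. The resulting scheme has size $O(\nu^{(k+1)/k})$, so its multiplicity is computed in time $2^{o(\nu)}$. The total time is $2^{\varepsilon\nu+o(\nu)}$. As $\varepsilon$ is arbitrary, isolation shows that rETH fails.

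(3) Argue in the same way with Proposition \ref{sim}(2) and $p=O(\log\nu)$. The scheme has size $O(\nu(\log\nu)^2)$.
\end{proof}

\subsection{Approximate counting and sampling}

Congruences say nothing about the order of magnitude of a multiplicity. For this we use another reduction, in which almost all the proofs of a scheme encode a solution whenever there is one.

The {\em balancing problem} has as input positive integers $s_1,\dots,s_r$, written in unary, and an integer $m$ with $2\le m\le r$ that divides their sum $S$. A map $f:\{1,\dots,r\}\ra\{1,\dots,m\}$ has {\em loads} $\ell_v=\sum_{f(i)=v}s_i$, and it is {\em balanced} if they all equal $S/m$. Deciding whether there is a balanced map is NP-hard, since this problem contains 3-Partition, which is strongly NP-complete \cite{GJ}.

\begin{definition}[The balancing program]
Let $t\ge1$ be an integer and put
$$\delta=3mS,\qquad L=m\delta,\qquad K=L+S/m,\qquad R=K^2(m(r+m)+t).$$
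The program $E_t$, for $A_{1,2}$, has three parts.
\begin{enumerate}
\item For $v=1,\dots,m$, it performs $\op{new};\op{inc}_1^{\delta v};\op{inc}_2^{L-\delta v};\op{up}$, creating a node that we call $v$.
\item For $i=1,\dots,r$, it performs $\op{down};\op{inc}_1^{s_i};\op{inc}_2^{s_i};\op{up}$.
\item It forks into $m$ branches, the branch $u$ being $\op{down};\op{inc}_1^{L-\delta u};\op{inc}_2^{\delta u};(\op{read}_1;\op{read}_2)^R;\op{stop}$.
\end{enumerate}
A proof-term with the scheme of $E_t$ chooses a node $f(i)$ at step $i$ of the second part, and a node $h(u)$ in the branch $u$. It is {\em good} if $f$ is balanced and $h$ is the identity.
\end{definition}

\begin{proposition}\label{gap}
Each balanced map gives exactly $K^{2mR}$ good proof-terms. The number of proof-terms that are not good is positive and at most $e^{-t}K^{2mR}$.
\end{proposition}

\begin{proof}
If the branch $u$ chooses the node $v$, the two counters it reads are $L+\ell_v\pm\delta(v-u)$. Both are positive. So the number of proof-terms with given $f$ and $h$ is $w(f,h)^R$, where
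$$w(f,h)=\prod_{u=1}^m\bigl((L+\ell_{h(u)})^2-\delta^2(h(u)-u)^2\bigr)>0.$$
If $f$ is balanced and $h$ is the identity, then $w(f,h)=K^{2m}$.

The integers $L+\ell_u$ have mean $K$, so their product is at most $K^m$. If $f$ is not balanced, it is at most $K^m(1-K^{-2})$. Indeed, moving one unit from an entry above $K$ to an entry below $K$ increases the product. Repeating this operation, the last vector before the constant one has entries $K+1,K-1,K,\dots,K$.

If $h(u)\ne u$, the factor $u$ of $w(f,h)$ is at most
$$(L+S)^2-\delta^2=L^2+S^2-3m^2S^2\le L^2-1\le(1-K^{-2})(L+\ell_u)^2.$$
Hence $w(f,h)\le(1-K^{-2})K^{2m}$ unless $f$ is balanced and $h$ is the identity. There are $m^{r+m}\le e^{m(r+m)}$ pairs $(f,h)$, and $(1-K^{-2})^R\le e^{-m(r+m)-t}$.
\end{proof}

\begin{theorem}\label{thapprox}
Let $A=A_{1,2}$, which has a single quantifier, and let $0<\varepsilon<1$.
\begin{enumerate}
\item It is NP-hard to approximate the multiplicity of a scheme of size $n$ within a factor $2^{n^{1-\varepsilon}}$.
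\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples the proof-terms of every given scheme within total variation distance $1-\varepsilon$ of the uniform distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
The scheme of $E_t$ has size $n\le qt$, where $q$ is an integer polynomial in $S$.

(1) Decreasing $\varepsilon$, we may assume that $1/\varepsilon$ is an integer. Take $t=(2q)^{1/\varepsilon}$, so that $n^{1-\varepsilon}\le qt^{1-\varepsilon}=t/2$. By Proposition \ref{gap}, the approximation is at least $2^{-t/2}K^{2mR}$ if there is a balanced map. Otherwise it is at most $2^{t/2}e^{-t}K^{2mR}$, which is smaller.

(2) Take a constant $t$ with $e^{-t}\le\varepsilon/2$. If there is a balanced map, a uniform proof-term is good with probability at least $1-\varepsilon/2$. The sampler then returns a good one with probability at least $\varepsilon/2$. Read $f$ off its output and accept if $f$ is balanced. A constant number of repetitions puts the balancing problem in RP.
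\end{proof}

\section{Counting normal terms of a positive type in System F}

The long normal terms of a positive type of System F are the proof-terms of the formula obtained by applying a fixed unary predicate to each type variable \cite{DJ}. Blocks, depth, width and schemes carry over to types in this way.

Let $F_{d,k}$ be the closed type obtained from $A_{d,k}$ as follows. Read the atoms $Q_i$ and $D_j$ as type variables and remove the quantifiers $\fa x_i$. Then put $\fa Q_i$ at the head of each $B_i$, and $\fa D_1\dots\fa D_k$ at the head of $B_d$.

\begin{theorem}
Theorem \ref{thupper} and Proposition \ref{listing} hold for positive types of System F. Theorems \ref{thgrammar}, \ref{thexact} and \ref{thapprox} hold, under the same assumptions, with the types $F_{d,k}$ in place of the formulae $A_{d,k}$.
\end{theorem}

\begin{proof}
The first claim follows from the translation. The type $F_{d,k}$ has the same principal and secondary blocks as $A_{d,k}$, hence the same depth, width and stores. Two atoms in the sequent of a state are equal exactly when the corresponding atoms for $A_{d,k}$ are. So Proposition \ref{prog} holds for $F_{d,k}$, with longer sequences $\lambda_{B_i}$. The lower bounds use the formulae only through this proposition.
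\end{proof}

\begin{example}
The type $F_{1,1}$ is $\fa X\,(X\ra(X\ra X\ra X)\ra(B\ra X)\ra X)$, where
\begin{align*}
B=\fa Y\fa Z\,\bigl(&Y\ra(Y\ra Y\ra Y)\ra(Y\ra X)\ra(X\ra Y)\\
&\ra((Z\ra Y)\ra Y)\ra(Z\ra Y\ra Y)\ra Y\bigr).
\end{align*}
Its multiplicities are \#P-complete, and a weighted tree grammar for them needs $2^{\Theta(\sqrt n)}$ non-terminals. If $\fa Y\fa Z$ is moved to the front of the type, the depth becomes $0$ and multiplicities are computable in polynomial time.
\end{example}

\section*{Conclusion}

Merging identical items makes the grammar of schemes finite, and it keeps all the information needed to list proofs. For counting, the formulae $A_{d,k}$ leave nothing to merge: their stores have linearly independent effects on multiplicities. The size of the best weighted grammar is then governed by the number of trees of bounded height, and its growth rate increases with each level of quantifiers.

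Two questions remain open. At depth two and beyond, our bounds on running time do not match: for $A_{2,1}$ the exponent lies between $n/(\log n)^2$, under rETH, and $n/\log n$. And our proof of inapproximability uses two counters, so it does not decide whether multiplicities can be approximated efficiently at depth one and width one.

\end{document}
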